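\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Prob}{Prob}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\noindent{\large\bf Constant scalar curvature K\"ahler metrics from the zeros of canonical random sections}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
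\end{center}
\noindent{\bf Abstract}\par
Let $L$ be an ample line bundle on a projective manifold of dimension $m$. An explicit integral, which involves no metric, defines a star-shaped set of sections of $NL$ depending on an auxiliary integer $k$. We show that $c_1(L)$ contains a constant scalar curvature K\"ahler metric, with no nonzero holomorphic vector field lifting to $L$, if and only if these sets have finite volume and the zeros of a uniformly chosen section converge to a K\"ahler form as $N\to\infty$ and then $k\to\infty$. In that case the limit is the constant scalar curvature metric, the large deviations of the zeros are governed by Mabuchi's K-energy, and for large $k$ the hole probability of a small ball lies between $e^{-CN^{m+1}}$ and $e^{-cN^{m+1}}$.

\section{Introduction and Notation}

In this paper we use the zeros of random holomorphic sections to detect and construct K\"ahler metrics of constant scalar curvature (cscK metrics). The starting point is the Gaussian SU(2) polynomial of degree $N$, whose zeros are distributed according to the round metric. Zrebiec \cite{Z1}, using the method of Sodin and Tsirelson \cite{ST}, bounded the probability of a deviation from this distribution by $e^{-cN^2}$ and showed that this is the true order for a hole.

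Such estimates, with exponent $N^{m+1}$, were later proved for SU($m+1$) polynomials \cite{Z2} and for positive line bundles \cite{SZZ}. A large deviation principle on the sphere is in \cite{ZZ}, and exact constants for polydiscs are in \cite{Zhu}. In all of these models a metric is chosen in advance, and the zeros return its curvature \cite{SZ}. On projective space, symmetry dictates the choice. On a general polarized manifold the natural replacement for the Fubini--Study metric is the cscK metric, which may not exist. One may therefore ask for an ensemble, determined by the line bundle alone, whose zeros find this metric when it exists.

The closest earlier work is Berman's construction of K\"ahler--Einstein metrics from canonical random \emph{points} \cite{Be1,Be2}, in which the polarization is $\pm K_X$. For ample $K_X$ his points obey a large deviation principle with the K-energy as rate function; see \cite{AN} for a coupled version. Random Bergman metrics with a prescribed rate function are constructed in \cite{FKZ}, and cscK metrics are approximated deterministically by Donaldson's balanced metrics \cite{D1}. Here the random object is a single section, and the polarization is arbitrary.

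Let $X$ be a connected projective manifold of dimension $m\geq1$ and $L$ an ample line bundle. We write tensor powers additively and set $d=\dim H^0(X,NL)$, which is of order $N^m$. Let $k$ be so large that $\Lambda=kL+K_X$ is ample, and let $S_1,\dots,S_n$ be a basis of $H^0(X,N\Lambda)$. For $\psi\in H^0(X,NL)$ put
\begin{equation}\label{Theta}
\Theta(\psi)=\int_{X^n}\frac{|\det (S_i(x_j))|^{2/N}}{\prod_{j=1}^n|\psi(x_j)|^{2k/N}}\in(0,\infty],
\qquad \cB_{k,N}=\{\psi:\Theta(\psi)\geq1\}.
\end{equation}
The quotient $\det(S_i(x_j))/\prod\psi(x_j)^k$ is a meromorphic section of $NK_{X^n}$, so the integrand is a measure and no metric is needed. The integral is Berman's partition function for the pair $(X,\frac kNZ_\psi)$, where $Z_\psi$ is the zero divisor. When $\cB_{k,N}$ has finite Lebesgue volume, $\Prob$ denotes the uniform distribution on it. A change of basis only dilates $\cB_{k,N}$, so the law of $Z_\psi$ depends only on $X,L,k,N$. For comparison, the Gaussian SU(2) zeros arise from the uniform distribution on a Euclidean ball.

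Let $\cT$ be the compact metrizable space of closed positive $(1,1)$-currents in $c_1(L)$, with the weak topology, and let $T_\psi=\frac1N[Z_\psi]\in\cT$. The phrase \emph{for large $k$ and $N$} always means for all $k\geq k_0$ and all $N\geq N_0(k)$.

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}
\item[(a)] The class $c_1(L)$ contains a cscK metric, and no nonzero holomorphic vector field on $X$ lifts to $L$.
\item[(b)] The set $\cB_{k,N}$ has finite volume for large $k$ and $N$, and there is a K\"ahler form $\omega_*$ such that, for each neighborhood $U$ of $\omega_*$ in $\cT$,
$$\lim_{k\to\infty}\liminf_{N\to\infty}\Prob(T_\psi\in U)=1.$$
\end{enumerate}
In this case $\omega_*$ is the cscK metric, and for each $U$ there is $c>0$ such that for large $k$ and $N$,
\begin{equation}\label{conc}
\Prob(T_\psi\notin U)\leq e^{-cN^{m+1}/k}.
\end{equation}
\end{theorem}

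By a diagonal argument and the Borel--Cantelli lemma, (a) therefore gives a sequence $k(N)\to\infty$ along which $T_\psi\to\omega_*$ almost surely. We do not estimate how fast $k(N)$ may grow.

Theorem \ref{main} comes from a large deviation estimate, to state which we fix some normalizations. Choose a Hermitian metric on $L$ with curvature $\omega>0$, and let $\mu_0=\omega^m/\int\omega^m$. This volume form induces a metric on $K_X$ with curvature $\theta=-\mathrm{Ric}\,\omega$. Take the $S_i$ orthonormal in $L^2(\mu_0)$, and scale Lebesgue measure $\vol$ on $H^0(X,NL)$ so that the $L^2(\mu_0)$ unit ball has volume 1. For Borel $U\subset\cT$ let
$$\nu_{k,N}(U)=\vol\{\psi\in\cB_{k,N}:T_\psi\in U\},$$
$$R^+(U)=\limsup_{k\to\infty}\limsup_{N\to\infty}\frac{k}{Nd}\log\nu_{k,N}(U),$$
and define $R^-(U)$ in the same way with two lower limits. Let $\cM$ be Mabuchi's K-energy, recalled in Section 2. It is a function on $\cT$, and the smooth critical points are the cscK metrics.

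\begin{theorem}\label{LDP}
There is $\lambda=\lambda(X,\omega)>0$ with the following property. Let $\cO\subset\cT$ be the open set of currents whose Lelong numbers are all less than $\lambda$.
\begin{enumerate}
\item[(i)] For each open $U\subset\cT$ we have $R^-(U)\geq-\inf_U\cM$.
\item[(ii)] For each closed subset $\cC$ of $\cT$ contained in $\cO$ we have $R^+(\cC)\leq-\inf_\cC\cM$. If (a) holds, this is true for every closed $\cC\subset\cT$.
\end{enumerate}
\end{theorem}

The two estimates of \cite{Z1} now take the following form.

\begin{theorem}\label{hole}
Assume (a), and let $\Omega\subset X$ be open and nonempty.
\begin{enumerate}
\item[(i)] If $\partial\Omega$ has measure zero and $\delta>0$, there is $c>0$ such that for large $k$ and $N$,
$$\Prob\left(\Big|\int_{Z_\psi\cap\Omega}\omega_*^{m-1}-N\int_\Omega\omega_*^m\Big|\geq\delta N\right)\leq e^{-cN^{m+1}/k}.$$
\item[(ii)] There is $c>0$ such that for large $k$ and $N$,
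$$\Prob(Z_\psi\cap\Omega=\emptyset)\leq e^{-cN^{m+1}/k}.$$
Suppose that for some $q\geq1$ both $qL$ and $(q+1)L$ have a section without zeros on $\overline\Omega$, as is the case for small balls. Then, for large $k$ and $N$, this probability is at least $e^{-C_kN^{m+1}}$ with $C_k$ independent of $N$.
\end{enumerate}
\end{theorem}

The mechanism is a cancellation. The sections of size at most $e^{Nv/2}$ fill a volume of about $e^{Nd\,\cE(v)}$, where $\cE$ is the Monge--Amp\`ere energy. The condition $\Theta\geq1$ removes this term exactly and leaves $-\cM(v)/k$. The difficulty is that $\cB_{k,N}$ is unbounded, and $\Theta$ is infinite at sufficiently singular sections. Section 3 covers $\cB_{k,N}$ by a family of Mahler measure balls, and Section 4 bounds the volume of their union. Manifolds with automorphisms, such as $\C P^m$, are treated in Section 6.

\section{Invariance and Energy}

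We first see why vector fields have to be excluded.

\begin{lemma}\label{aut}
If $NL$ is very ample and $\cB_{k,N}$ has finite volume, then no nonzero holomorphic vector field lifts to $L$.
\end{lemma}

\begin{proof}
An automorphism $g$ of $(X,L)$ multiplies $\det(S_i(x_j))$ by a constant. As $\Theta$ is homogeneous, a scalar multiple $\tilde g$ of the action of $g$ on $H^0(X,NL)$ preserves $\cB_{k,N}$. This set contains a ball $B$ about 0 and has finite volume, so $|\det\tilde g|=1$.

Choose a larger ball $B'$ with $\vol(\cB_{k,N}\setminus B')<\frac12\vol B$. Then $\vol(\tilde gB\cap B')\geq\frac12\vol B$ for every $g$. This bounds the smallest singular value of $\tilde g$ from below, so the maps $\tilde g^{\pm1}$ are uniformly bounded. Let $g_t$, $t\in\C$, be the flow of a lifted vector field. For each endomorphism $\Xi$ of $H^0(X,NL)$ the entire function $g_t\Xi g_t^{-1}$ is bounded, hence constant. So $g_t$ acts on sections by a scalar, and therefore trivially on $X$.
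\end{proof}

We use $dd^c=\frac i{2\pi}\partial\bar\partial$ and $u_\psi=\frac1N\log|\psi|^2$, so that $T_\psi=\omega+dd^cu_\psi$. Lelong numbers are normalized so that $\log|z|^2$ has Lelong number 1. For a K\"ahler form $\eta$, let $\cH_\eta$ be the set of smooth $v$ with $\eta_v=\eta+dd^cv>0$. Let $\cP$ be the set of smooth positive volume forms of mass 1. Put
$$\cE_\eta(v)=\frac{\sum_{j=0}^m\int v\,\eta_v^j\wedge\eta^{m-j}}{(m+1)\int\eta^m},\qquad
E_\eta(\mu)=\sup_{v\in\cH_\eta}\Big(\cE_\eta(v)-\int v\,d\mu\Big),$$
and $\Ent\mu=\int\log(\mu/\mu_0)\,d\mu$. The functional $\cE_\eta$ is concave with differential $\MA_\eta(v)=\eta_v^m/\int\eta^m$. So the supremum is attained at $v$ when $\mu=\MA_\eta(v)$, and by Yau's theorem every $\mu\in\cP$ has this form. We drop the subscript when $\eta=\omega$.

Jensen's inequality gives
\begin{equation}\label{gibbs}
\int f\,d\mu\leq\Ent\mu+\log\int e^f\,d\mu_0 .
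\end{equation}
For some $\alpha>0$ the integrals $\int e^{-\alpha(u-\sup u)}d\mu_0$ are uniformly bounded over $\eta$-plurisubharmonic $u$ (see \cite{GZ}). Hence, for such $u$ and all $\mu\in\cP$,
\begin{equation}\label{alpha}
\sup u\leq\int u\,d\mu+C(1+\Ent\mu),\qquad 0\leq E_\eta(\mu)\leq C(1+\Ent\mu).
\end{equation}

Let $\bar S=-m\int\theta\wedge\omega^{m-1}/\int\omega^m$. The K-energy of $v\in\cH$ is
$$\cM(v)=\Ent\MA(v)+\cJ(v),\qquad
\cJ(v)=\bar S\,\cE(v)+\frac{\sum_{j=0}^{m-1}\int v\,\theta\wedge\omega_v^j\wedge\omega^{m-1-j}}{\int\omega^m}.$$
Both terms depend only on $\omega_v$. If $\sup v=0$ and $\mu=\MA(v)$, Aubin's inequalities between the $I$ and $J$ functionals give $|\cE(v)|\leq C(1+E(\mu))$. All terms of $\cE(v)$ then have the same sign, and $\theta$ is a difference of two K\"ahler forms. It follows that
\begin{equation}\label{mixed}
\Big|\int v\,\omega_v^i\wedge\theta^j\wedge\omega^{m-i-j}\Big|\leq C(1+E(\mu)),\qquad |\cJ(v)|\leq C_0(1+E(\mu)),
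\end{equation}
for a constant $C_0>0$. We will take $\lambda=1/(2C_0)$.

For $\omega$-plurisubharmonic $u$ set $\cE(u)=\inf\{\cE(w):u\leq w\in\cH\}$. The K-energy extends by the same formula to potentials with $\cE(u)>-\infty$, and we put $\cM=+\infty$ elsewhere. We use the following published results.

\begin{proposition}\label{facts}
Let $u,u_j$ be $\omega$-plurisubharmonic with supremum $0$.
\begin{enumerate}
\item[(i)] {\rm(Skoda; \cite{DK,GZ})} If $u_j\to u$ in $L^1$ and all Lelong numbers of $u$ are less than $1/p$, then $\int e^{-pu}d\mu_0<\infty$ and $\limsup\int e^{-pu_j}d\mu_0<\infty$. If $\cE(u)>-\infty$, all Lelong numbers of $u$ vanish.
\item[(ii)] {\rm(\cite{BBEGZ,BDL1})} Suppose $\cE(u)>-\infty$ and $v_j\in\cH$ satisfy
$$\limsup\Big(\cE(v_j)+\int(u-v_j)\MA(v_j)\Big)\leq\cE(u).$$
Then $\omega_{v_j}\to\omega_u$ in the strong topology, and $\cM(u)\leq\liminf\cM(v_j)$.
\item[(iii)] {\rm(\cite{BDL1})} If $\cM(u)<\infty$, there are $v_j\in\cH$ with $v_j\to u$ in $L^1$ and $\cM(v_j)\to\cM(u)$.
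\item[(iv)] {\rm(\cite{BB,BDL2})} If $c_1(L)$ contains a cscK metric, the minimizers of $\cM$ on $\cT$ are exactly the cscK metrics. Under (a) there is only one, and there are $\gamma,C>0$ with $\cM(v)\geq\gamma E(\MA(v))-C$ on $\cH$.
\end{enumerate}
\end{proposition}

The K-energy enters because $\cJ$ is the derivative of the energy with respect to the K\"ahler class. This fact is known; see Boucksom and Jonsson \cite{BJ}. We prove the two estimates that we need. Write $\omega_k=k\omega+\theta$ for the curvature of $\Lambda$.

\begin{lemma}\label{deriv}
\begin{enumerate}
\item[(i)] There is $C$ such that for all large $k$ and all $\mu=\MA(v)\in\cP$,
$$E_{\omega_k}(\mu)\geq kE(\mu)+\cJ(v)-\frac Ck(1+E(\mu)).$$
\item[(ii)] For each $v\in\cH$ and all large $k$ there is $\mu_k\in\cP$ such that
$$k\int v\,d\mu_k+E_{\omega_k}(\mu_k)+\Ent\mu_k=k\cE(v)+\cM(v)+O_v(1/k).$$
\end{enumerate}
\end{lemma}

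\begin{proof}
With $s=1/k$ we have $E_{\omega_k}=kE_{\omega+s\theta}$. Differentiating the definition of $\cE$ gives $\partial_s|_{s=0}\,\cE_{\omega+s\theta}(v)=\cJ(v)$.

For (i), normalize $\sup v=0$ and choose $a>0$ with $\theta+a\omega>0$. For small $s$ we have $(1-as)v\in\cH_{\omega+s\theta}$, so
$$E_{\omega+s\theta}(\mu)\geq G(s):=\cE_{\omega+s\theta}((1-as)v)-(1-as)\int v\,d\mu.$$
Here $G(0)=E(\mu)$. Also $G'(0)=\cJ(v)$, since the two terms containing $a$ cancel when $\mu=\MA(v)$. The function $G$ is a linear combination of the integrals in \eqref{mixed}, with coefficients that are fixed smooth functions of $s$ near 0. So $|G''|\leq C(1+E(\mu))$ on a fixed interval, and Taylor's formula gives (i).

For (ii), take $\mu_k=\MA_{\omega+s\theta}(v)$. The left side is then $k\cE_{\omega+s\theta}(v)+\Ent\mu_k$, and we expand at $s=0$.
\end{proof}

\section{Large values of the determinant integral}

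Let $A$ be an ample line bundle with a metric of curvature $\eta>0$. It will be either $L$ or $\Lambda$. Take $N$ so large that $NA$ is very ample, and in this section let $n=\dim H^0(X,NA)$. Put $H_v(s)=\int|s|^2e^{-Nv}d\mu_0$. For a Hermitian inner product $H$ with orthonormal basis $\sigma_i$, let
$$\phi_H=\frac1N\log\sum|\sigma_i|^2,\qquad \ell(H)=\frac1{Nn}\log\frac{\det H_0}{\det H}.$$
Let $\Delta(x)=\det(s_i(x_j))$ for an $H_0$-orthonormal basis $s_i$. Then
\begin{equation}\label{change}
|\det(\sigma_i(x_j))|^2=e^{Nn\ell(H)}|\Delta(x)|^2 .
\end{equation}
Finally set
$$I_N(f)=\frac1n\log\int_{X^n}|\Delta|^{2/N}e^{-\sum f(x_j)}d\mu_0^{\otimes n}.$$
For $A=\Lambda$ we have $\frac1n\log\Theta(\psi)=I_N(ku_\psi)$.

\begin{proposition}\label{quant}
\begin{enumerate}
\item[(i)] {\rm(\cite{Ti,D2})} For $v\in\cH_\eta$ we have $\phi_{H_v}\to v$ uniformly and $\ell(H_v)\to\cE_\eta(v)$.
\item[(ii)] {\rm(\cite[Lemma 7.7]{BBGZ}, \cite[Propositions 4.2 and 4.4]{Zh})} Let $\eps\in(0,1)$. For all large $N$, all $H$ with $\sup\phi_H=0$ and all $v\in\cH_\eta$ with $\sup v=0$,
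$$\ell(H)\leq(1-\eps)\cE_\eta(\phi_H)+\eps,\qquad \cE_\eta(v)\leq\ell(H_{(1-\eps)v})+\eps.$$
\item[(iii)] {\rm(\cite{Be1}; see \cite[Theorem 3.3 and \S3.2.1]{Be2})} For smooth $f$ and $\mu\in\cP$,
$$\liminf_{N\to\infty}I_N(f)\geq-\int f\,d\mu-E_\eta(\mu)-\Ent\mu.$$
\end{enumerate}
\end{proposition}

The references use other smooth volume forms to define the inner products, which changes $\ell$ by $O(1/N)$. In \cite{Zh} the bundle is rescaled to be very ample, but the proofs need only that $N$ is large. Part (iii) is one half of Berman's formula for the free energy, applied to the volume form $e^{-f}\mu_0$.

For $\mu\in\cP$ define
$$Q_N(\mu)=\sup_H\Big(\ell(H)-\int\phi_H\,d\mu\Big).$$
The maximizers are Donaldson's $\mu$-balanced inner products \cite{D3}. We recall why they exist. Every $H$ has an orthonormal basis $e^{t_i/2}s_i$ with $s_i$ an $H_0$-orthonormal basis. By \eqref{alpha}, $\int\phi_Hd\mu\geq\frac1N\max t_i-C_\mu$, and so
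\begin{equation}\label{proper}
\int\phi_H\,d\mu-\ell(H)\geq\frac{\max t_i-\min t_i}{Nn}-C_\mu .
\end{equation}
The left side is invariant under scaling, so it attains its minimum. It is convex along the paths $\sigma_i\mapsto e^{tc_i}\sigma_i$ with $c_i$ real, and such paths join any two inner products. Hence every critical point is a minimum. The critical point equation is
\begin{equation}\label{bal}
n\int\frac{\langle\sigma_i,\sigma_j\rangle}{\sum_l|\sigma_l|^2}\,d\mu=\delta_{ij}.
\end{equation}

\begin{lemma}\label{compare}
For each $\eps>0$, all large $N$ and all $\mu\in\cP$,
$$|Q_N(\mu)-E_\eta(\mu)|\leq\eps(1+\Ent\mu).$$
\end{lemma}

\begin{proof}
If $\sup\phi_H=0$, Proposition \ref{quant}(ii) and \eqref{alpha} give
$$\ell(H)-\int\phi_Hd\mu\leq(1-\eps)E_\eta(\mu)-\eps\int\phi_Hd\mu+\eps\leq E_\eta(\mu)+C\eps(1+\Ent\mu).$$
Conversely, let $v\in\cH_\eta$ with $\sup v=0$, and let $H=H_{(1-\eps)v}$. Since $\int e^{N(\phi_H-(1-\eps)v)}d\mu_0=n$, \eqref{gibbs} gives
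$$\int\phi_Hd\mu\leq(1-\eps)\int v\,d\mu+\frac{\Ent\mu+\log n}N.$$
By Proposition \ref{quant}(ii) and \eqref{alpha}, for large $N$,
$$Q_N(\mu)\geq\cE_\eta(v)-\int v\,d\mu-C\eps(1+\Ent\mu).$$
Take the supremum over $v$ and rename $\eps$.
\end{proof}

The first key lemma says that a section with $\Theta\geq1$ has small Mahler measure $\exp\int\log|\psi|\,d\mu$ for some $\mu$.

\begin{lemma}\label{key1}
There is $C_1$ such that the following holds for large $k$ and $N$. For each nonzero $\psi\in\cB_{k,N}$ there is $\mu=\MA(v)\in\cP$ with
\begin{equation}\label{witness}
k\Big(E(\mu)+\int u_\psi\,d\mu\Big)+\cM(v)\leq\frac{C_1}k(1+\Ent\mu).
\end{equation}
\end{lemma}

\begin{proof}
Take $A=\Lambda$. By monotone convergence, for small $\delta>0$ the smooth function $f=\frac kN\log(|\psi|^2+\delta)\geq ku_\psi$ satisfies $I_N(f)\geq-1/k$. Hadamard's inequality and \eqref{change} give, for every $H$,
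$$I_N(f)\leq\log\int e^{\phi_H-f}d\mu_0-\ell(H).$$
By Jensen's inequality and \eqref{proper} for $\mu_0$, the right side attains its minimum at some $H$. Let $\mu\in\cP$ be proportional to $e^{\phi_H-f}\mu_0$. The first variation at $H$ is then equation \eqref{bal}, so $H$ attains $Q_N(\mu)$. Therefore
$$-\frac1k\leq\int(\phi_H-f)\,d\mu-\Ent\mu-\ell(H)=-\int f\,d\mu-\Ent\mu-Q_N(\mu).$$
Lemma \ref{compare} with $\eps=1/k$ now gives
$$k\int u_\psi\,d\mu+E_{\omega_k}(\mu)+\Ent\mu\leq\frac2k(1+\Ent\mu).$$
Apply Lemma \ref{deriv}(i) and \eqref{alpha}.
\end{proof}

In the other direction, $\cB_{k,N}$ contains large ellipsoids.

\begin{lemma}\label{lower}
If $v\in\cH$ and $U$ is a neighborhood of $\omega_v$, then $R^-(U)\geq-\cM(v)$. Moreover, for large $k$ and $N$, $\cB_{k,N}$ contains every $\psi$ with $\sup u_\psi\leq-2$.
\end{lemma}

\begin{proof}
Let $kb_k$ be the left side of Lemma \ref{deriv}(ii), and fix $\eps>0$. By Proposition \ref{quant}(iii), $\liminf_NI_N(kv)\geq-kb_k$. So for large $N$ every $\psi$ with $u_\psi\leq v-b_k-\eps$ lies in $\cB_{k,N}$. For $v=0$ we have $b_k\to0$, which proves the last statement.

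Since $|\psi|^2\leq H_v(\psi)e^{N\phi_{H_v}}$, Proposition \ref{quant}(i) shows that $\cB_{k,N}$ contains the ellipsoid $\{H_v(\psi)\leq e^{-N(b_k+2\eps)}\}$ for large $N$. Its volume is
$$\exp\big(Nd\,(\cE(v)-b_k-2\eps+o(1))\big).$$
A uniform point of the ellipsoid has the same zeros, in law, as a Gaussian section for $H_v$. For the latter, the expectation of $\int|u_\psi-\phi_{H_v}|d\mu_0$ is $C/N$, as in \cite{SZ}. Hence the proportion of the ellipsoid with $T_\psi\in U$ tends to 1. Letting $\eps\to0$,
$$\liminf_{N\to\infty}\frac k{Nd}\log\nu_{k,N}(U)\geq k\cE(v)-kb_k=-\cM(v)+O_v(1/k).\qedhere$$
\end{proof}

\section{Second key lemma}

From now on $A=L$. For $\eps>0$ and $\omega$-plurisubharmonic $u$, consider the free energy
$$\cF_\eps(u)=\inf_{\mu\in\cP}\Big(E(\mu)+\int u\,d\mu+\eps\Ent\mu\Big)\in[-\infty,\infty).$$
The set $\{\cF_\eps(u_\psi)<b\}$ is a union of Mahler measure balls, one for each $\mu$. Volumes of individual balls of this kind were studied by Chern and Vaaler \cite{CV}. We need the volume of the whole union, which is a small ball estimate uniform over all measures.

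\begin{lemma}\label{key2}
For every $\eps>0$ and real $b$,
$$\limsup_{N\to\infty}\frac1{Nd}\log\vol\{\psi:\cF_\eps(u_\psi)<b\}\leq b .$$
\end{lemma}

\begin{proof}
By scaling we may take $b=0$. For $0<\tau<\min(\frac14,\frac\eps8)$ put
$$W(\psi)=\int_{X^d}\left(\frac{|\Delta(x)|^2}{\prod_j|\psi(x_j)|^2}\right)^{1-\tau}d\mu_0^{\otimes d}.$$
We show that $W$ is small on average and large on the set in question.

\emph{The average of $W$.} Let $\psi$ be Gaussian for $H_0$, and let $\Delta(x)\neq0$. Given $\psi(x_1),\dots,\psi(x_{j-1})$, the value $\psi(x_j)$ is complex Gaussian with a deterministic variance $a_j^2$, and $\prod a_j^2=|\Delta(x)|^2$. For a standard complex Gaussian $\xi$, the expectation of $|z+\xi|^{-2(1-\tau)}$ is largest at $z=0$, where it equals $\Gamma(\tau)$. Integrating out the values in reverse order shows that the expectation of $W$ is at most $\Gamma(\tau)^d$.

The Gaussian measure is $\frac1{d!}e^{-\|\psi\|^2}d\vol$, and $W$ is homogeneous of degree $-2(1-\tau)d$. Hence, for every real $r$,
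\begin{equation}\label{avg}
\int_{\|\psi\|^2\leq e^{Nr}}W\,d\vol\leq e\,d!\,\Gamma(\tau)^d\,e^{\tau Ndr}.
\end{equation}
The factor $e\,d!\,\Gamma(\tau)^d$ is $e^{o(Nd)}$.

\emph{A lower bound for $W$.} Let $\mu\in\cP$, let $H$ attain $Q_N(\mu)$, and put
$$\rho(x)=\frac{d^d}{d!}\,\frac{|\det(\sigma_i(x_j))|^2}{\prod_je^{N\phi_H(x_j)}} .$$
By \eqref{bal} the smooth sections $\sqrt d\,\sigma_ie^{-N\phi_H/2}$ are orthonormal in $L^2(\mu)$, and their squared norms add up to $d$ at every point. So $\Pi=\rho\,\mu^{\otimes d}$ is a determinantal probability measure whose one-point marginals all equal $\mu$. Hadamard's inequality gives $\rho\leq d^d/d!\leq e^d$. By \eqref{change},
$$\int\log|\Delta|^2d\Pi=\int\log\rho\,d\Pi+\log\frac{d!}{d^d}-Nd\,Q_N(\mu).$$
Write $W$ as an integral against $\Pi$ and apply Jensen's inequality:
\begin{align}
\log W&\geq(1-\tau)\Big(\int\log|\Delta|^2d\Pi-Nd\int u_\psi\,d\mu\Big)-\int\log\rho\,d\Pi-d\Ent\mu\notag\\
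&\geq-(1-\tau)Nd\Big(Q_N(\mu)+\int u_\psi\,d\mu\Big)-d(1+\Ent\mu).\label{Wlow}
\end{align}

\emph{Conclusion.} Suppose $\cF_\eps(u_\psi)<0$. Choose $\mu$, of entropy $\kappa$, with $E(\mu)+\int u_\psi d\mu+\eps\kappa<0$. By \eqref{Wlow} and Lemma \ref{compare}, for all $N$ beyond a bound depending only on $\eps$ and $\tau$,
$$\frac{\log W(\psi)}{Nd}\geq(1-\tau)\big(\eps\kappa-\tau(1+\kappa)\big)-\frac{1+\kappa}N\geq\frac{\eps\kappa}2-2\tau .$$
Since $\int u_\psi d\mu<0$, \eqref{alpha} gives $\|\psi\|^2\leq e^{NC(1+\kappa)}$. With $j=\lfloor\kappa\rfloor$, the section $\psi$ therefore belongs to
$$\{\|\psi\|^2\leq e^{NC(j+2)},\ W\geq e^{Nd(\eps j/2-2\tau)}\}.$$
By \eqref{avg} and Markov's inequality, this set has volume at most
$$\exp\Big(Nd\big[(2C+2)\tau-(\tfrac\eps2-C\tau)j+o(1)\big]\Big),$$
where $o(1)$ does not depend on $j$. If $C\tau<\eps/4$, the sum over $j\geq0$ is at most $\exp(Nd[(2C+2)\tau+o(1)])$. Now let $\tau\to0$.
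\end{proof}

\section{Main Results}

The two key lemmas combine to give a local upper bound.

\begin{lemma}\label{upper}
Let $T\in\cT$ and let $b<\cM(T)$ be real. If $T\in\cO$, or if (a) holds, then $T$ has an open neighborhood $U$ with $R^+(U)\leq-b$.
\end{lemma}

\begin{proof}
We claim that $U$ can be chosen so that, for all large $k$, every $u$ with $\omega_u\in U$ that satisfies \eqref{witness} for some $\mu$ (with $u$ in place of $u_\psi$) also satisfies $\cF_{1/k^2}(u)<-b/k$. The lemma follows from the claim and Lemmas \ref{key1} and \ref{key2}.

Suppose the claim fails. Then there are $k_j\to\infty$, potentials $u_j$ with $\omega_{u_j}\to T$, and measures $\mu_j=\MA(v_j)$ satisfying \eqref{witness}, such that $\cF_{\eps_j}(u_j)\geq-b/k_j$ for $\eps_j=k_j^{-2}$. Put $\kappa_j=\Ent\mu_j$ and
$$D_j=E(\mu_j)+\int u_j\,d\mu_j+\eps_j\kappa_j-\cF_{\eps_j}(u_j)\geq0 .$$
Then
\begin{equation}\label{contra}
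k_jD_j+\cM(v_j)\leq b+\frac{C_1+1}{k_j}(1+\kappa_j).
\end{equation}
Adding a constant to $u_j$ does not change $D_j$. So we may now assume that $\sup u_j=0$ and $u_j\to u$ in $L^1$, where $\omega_u=T$ and $\sup u=0$.

\emph{The entropies $\kappa_j$ are bounded.} By \eqref{mixed},
\begin{equation}\label{Mlow}
\cM(v_j)\geq\kappa_j-C_0(1+E(\mu_j)).
\end{equation}
Under (a), this and Proposition \ref{facts}(iv) give $(C_0+\gamma)\cM(v_j)\geq\gamma\kappa_j-C$. Then \eqref{contra} bounds $\kappa_j$.

Suppose instead that $T\in\cO$. Proposition \ref{facts}(i) with $p=2C_0$ and \eqref{gibbs} give $C_0\int u_jd\mu_j\geq-\frac12\kappa_j-C$ for large $j$. Testing with $\mu_0$ shows that $\cF_{\eps_j}(u_j)\leq0$, so $D_j\geq E(\mu_j)+\int u_jd\mu_j$. Once $k_j\geq C_0$, \eqref{Mlow} gives
$$k_jD_j+\cM(v_j)\geq\kappa_j-C_0+C_0\int u_j\,d\mu_j\geq\tfrac12\kappa_j-C.$$
Again \eqref{contra} bounds $\kappa_j$.

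In both cases, \eqref{alpha} and \eqref{Mlow} now bound $\cM(v_j)$ from below. Thus $D_j\to0$ and $\limsup\cM(v_j)\leq b$.

\emph{The forms $\omega_{v_j}$ converge to $T$.} For $w\in\cH$ with $w\geq u$, testing with $\MA(w)$ gives
$$\cF_{\eps_j}(u_j)\leq\cE(w)+\int(u_j-w)\MA(w)+\eps_j\Ent\MA(w).$$
The upper limit of the right side is at most $\cE(w)$. Taking the infimum over $w$ and using $D_j\to0$, we get
\begin{equation}\label{limit}
\limsup\Big(E(\mu_j)+\int u_j\,d\mu_j\Big)\leq\cE(u).
\end{equation}
The left side is finite by \eqref{alpha}, so $\cE(u)>-\infty$ and $u$ has no positive Lelong numbers.

For any $p>0$ we have $e^{p|u_j-u|}\leq e^{-pu_j}+e^{-pu}$. By Proposition \ref{facts}(i) this is bounded in $L^2(\mu_0)$ for large $j$. Hence $\int e^{p|u_j-u|}d\mu_0\to1$, and \eqref{gibbs} yields
$$\limsup\int|u_j-u|\,d\mu_j\leq\frac{\sup_j\kappa_j}p.$$
As $p$ is arbitrary, we may replace $u_j$ by $u$ in \eqref{limit}. Since $E(\mu_j)=\cE(v_j)-\int v_jd\mu_j$, Proposition \ref{facts}(ii) applies. It gives $\cM(T)\leq\liminf\cM(v_j)\leq b$, a contradiction.
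\end{proof}

\begin{proof}[Proof of Theorem \ref{LDP}]
The set $\cO$ is open because Lelong numbers are upper semicontinuous jointly in the current and the point. Part (i) follows from Lemma \ref{lower} and Proposition \ref{facts}(iii). For (ii), let $b<\inf_\cC\cM$ and cover the compact set $\cC$ by finitely many neighborhoods from Lemma \ref{upper}. The value of $R^+$ on a finite union is the largest of its values on the pieces, so $R^+(\cC)\leq-b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (a), and let $\omega_*$ be the cscK metric. It is the unique minimizer of $\cM$ on $\cT$. Theorem \ref{LDP} gives $R^+(\cT)=R^-(\cT)=-\cM(\omega_*)$. In particular $\cB_{k,N}$ has finite volume for large $k$ and $N$.

Let $U$ be an open neighborhood of $\omega_*$. By Lemma \ref{upper}, each $T\notin U$ has a neighborhood on which $R^+<-\cM(\omega_*)$. By compactness,
$$R^+(\cT\setminus U)<R^-(\cT).$$
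Since $d$ is of order $N^m$, this proves \eqref{conc}, and hence (b).

Assume (b). By Lemma \ref{aut} no nonzero vector field lifts to $L$. For each neighborhood $U$ of $\omega_*$ we have $\nu_{k,N}(U)\geq\frac12\nu_{k,N}(\cT)$ for large $k$ and $N$. So Lemma \ref{lower} gives $R^+(U)\geq-\cM(v)$ for every $v\in\cH$. The form $\omega_*$ is smooth and therefore lies in $\cO$. If $\cM(v)<\cM(\omega_*)$ for some $v$, then Lemma \ref{upper}, with $b$ between these two values, gives a contradiction. So $\omega_*$ minimizes the K-energy on $\cH$, and its scalar curvature is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hole}]
If $\partial\Omega$ has measure zero, the function $T\mapsto\int_\Omega T\wedge\omega_*^{m-1}$ is continuous at $\omega_*$. So (i) follows from \eqref{conc}. The currents that vanish on $\Omega$ form a closed set not containing $\omega_*$, so \eqref{conc} also gives the upper bound in (ii).

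For the lower bound we let one section dominate, as in \cite{Z1,SZZ}. Scale the two given sections to have supremum at most 1. For large $N$, a product of their powers is a section $\sigma$ of $NL$ with $\sup|\sigma|\leq1$ and $|\sigma|\geq e^{-CN}$ on $\overline\Omega$. Here we may take $C\geq2$. By Proposition \ref{quant}(i), $\sup|s|\leq e^N\|s\|$ for all sections $s$ when $N$ is large. Consider
$$\psi=e^{-CN}\sigma+s,\qquad\|s\|\leq e^{-3CN}.$$
These sections have no zeros on $\overline\Omega$, and they lie in $\cB_{k,N}$ by Lemma \ref{lower}. They fill a volume of $e^{-6CNd}$. Finally, $\vol\cB_{k,N}\leq e^{C'Nd/k}$ for large $k$ and $N$, because $R^+(\cT)$ is finite.
\end{proof}

\section{Generalization to manifolds with automorphisms}

When a nonzero vector field lifts to $L$, Lemma \ref{aut} shows that $\cB_{k,N}$ has infinite volume for large $N$. The cscK metrics can still be recovered by restricting the zeros to a fixed closed set of mildly singular currents.

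\begin{theorem}\label{auto}
Suppose that $c_1(L)$ contains a cscK metric $\omega_*$, with no assumption on vector fields. Let $\cC$ be a closed neighborhood of $\omega_*$ in $\cT$ that is contained in $\cO$. Then $0<\nu_{k,N}(\cC)<\infty$ for large $k$ and $N$. For each open set $U$ containing all cscK metrics in $\cC$ there is $c>0$ such that, for large $k$ and $N$,
$$\frac{\nu_{k,N}(\cC\setminus U)}{\nu_{k,N}(\cC)}\leq e^{-cN^{m+1}/k}.$$
\end{theorem}

\begin{proof}
By Proposition \ref{facts}(iv) and Theorem \ref{LDP}, $R^+(\cC)=R^-(\cC)=-\cM(\omega_*)$. Every $T\in\cC\setminus U$ lies in $\cO$ and has $\cM(T)>\cM(\omega_*)$. Lemma \ref{upper} and compactness give $R^+(\cC\setminus U)<-\cM(\omega_*)$.
\end{proof}

For the hyperplane bundle on $\C P^m$ the sections are polynomials of degree $N$, and $\Theta$ is invariant under all of $\mathrm{SL}(m+1,\C)$. Theorem \ref{auto} then says that the zeros concentrate on the projective images of the Fubini--Study form that lie in $\cC$. Up to a projective transformation, this is the limit distribution of the Gaussian SU($m+1$) zeros.

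\end{document}
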